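# The Cost of Parallelizing Boosting Is the Weak Learner's Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent lower bounds show that even a small parallel speedup of boosting takes exponentially more work. Their weak learners are handed an entire distribution. We study the original PAC model, where a weak learner reads $s$ random examples and, with probability $2/3$, has advantage $\gamma$ over random guessing. We prove two main results.

* Every such weak learner can be boosted in $\tilde O(\min\{s,1/\gamma^2\})$ rounds, with a total number of calls that is optimal up to a constant factor. The booster's own computation has polylogarithmic depth per round, so the bound is on parallel time. When $s\approx 1/\gamma$, this is a quadratic speedup over AdaBoost with no asymptotic increase in the number of calls. The result holds even for $\gamma=0$.

* We determine the trade-off between the number of rounds and the number $t$ of calls per round. For $s\ge1/\gamma$, the speedup is linear in $t$ up to $t\approx 1/(s\gamma^2)$ and logarithmic afterwards. Our bounds match up to constants, except just above this threshold, where a logarithmic gap remains.

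The algorithm combines bagging with least-squares regression. The lower bound is a coin game in which the weak learner finds its next coin by binary search.

## 1 Introduction

Kearns and Valiant [KV89] asked whether a learner that is slightly better than random guessing can be turned into an accurate one, and Schapire [Sch90] showed that it can. The standard method, AdaBoost [FS97], reaches error $\varepsilon$ after $O(\gamma^{-2}\ln(1/\varepsilon))$ calls to a weak learner with advantage $\gamma$. This number of calls is optimal [Fre95]. Each call depends on the answer to the previous one, so it is unclear whether more processors can shorten training.

**The known cost of parallelization.** Karbasi and Larsen [KL24] studied boosters that work in $p$ rounds of $t$ simultaneous calls. Lyu, Wu and Yang [LWY24] showed that even a slight speedup is expensive, and gave the first trade-off between $p$ and $t$. Da Cunha, Høgsgaard and Larsen [dCHL24] closed the remaining gap.

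**Theorem 1** ([LWY24, dCHL24], informal). *Suppose the weak learner receives a distribution and answers from a class of sufficiently large VC dimension $d$. To use $R$ times fewer rounds than AdaBoost, $\exp(\Theta(dR))$ calls per round are necessary and sufficient.*

A weak learner in the sense of Kearns and Valiant does not receive a distribution. It receives $s$ examples, and its hypotheses need not come from a small class. The two models meet at $s\approx d/\gamma^2$, where a sample is as informative as the distribution. Theorem 1 leaves open what happens for smaller samples.

There is a second open point. The algorithms behind Theorem 1 reduce the rounds of calls, but they still perform about $1/\gamma^2$ weight updates one after another. They therefore do not reduce the depth of the computation as a whole.

### 1.1 Our Results

An $(s,\gamma)$-weak learner reads $s$ examples from any distribution and, with probability at least $2/3$, returns a classifier with error at most $1/2-\gamma$. We allow $\gamma=0$. Throughout the paper,

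$$\Gamma=\max\{\gamma,1/s\},\qquad T=\frac1{s\Gamma^2}.$$

We will see that $\Gamma$ is the effective advantage and that $T$ is the number of processors boosting can use without waste.

**Parallelization without extra calls.** Our main result bounds the parallel time of the entire booster.

**Theorem 2** (Informal version of Theorem 6(b)). *Every $(s,\gamma)$-weak learner can be boosted to error $\varepsilon$ in*

$$O\big(\min\{s,\gamma^{-2}\}\ln(1/\varepsilon)\big)$$

*rounds, with $O(\Gamma^{-2}\ln(1/\varepsilon))$ calls in total. Apart from running the weak learner and evaluating its hypotheses, each round has polynomial size and polylogarithmic depth.*

For example, suppose we know only that a learner reads $s$ examples and, with probability $2/3$, is no worse than random guessing. Boosting it to small constant error takes $\Theta(s^2)$ calls in the worst case. Theorem 2 arranges these calls in $O(s)$ rounds.

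**The trade-off between rounds and calls.** For general $t$, define

$$R(t)=1+T\ln(1+t/T),\qquad \bar R(t)=\min\{t,\;1+T\ln (2t)\}.$$

**Theorem 3** (Informal version of Theorem 6(a)). *With $t$ calls per round, $O\big(\ln(1/\varepsilon)/(\Gamma^2R(t))\big)$ rounds and $\tilde O(s/(\Gamma^2\varepsilon))$ training examples suffice.*

**Theorem 4** (Informal version of Theorem 5). *With $t$ calls per round, every booster needs $\Omega\big(\ln(1/\varepsilon)/(\Gamma^2\bar R(t))\big)$ rounds, however many training examples it has.*

Table 1 compares the two bounds.

| Sample size | Calls per round | Rounds, divided by $\ln(1/\varepsilon)$ |
|---|---|---|
| $s\le 1/\gamma^2$ | $t\le T$ | $\Theta(1/(\Gamma^2t))$ |
| $s\le 1/\gamma^2$ | $T<t<T^{1.01}$ | $\Omega(s/\ln 2T)$ and $O(s)$ |
| $s\le 1/\gamma^2$ | $t\ge T^{1.01}$ | $\Theta(s/\ln 2t)$ |
| $s>1/\gamma^2$ | any | $\Theta(\min\{\gamma^{-2},\,s/\ln 2t\})$ |

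*Table 1: The round complexity of boosting, for $\Gamma\le\alpha$, $t\le e^{\alpha s}$ and $e^{-s}\le\varepsilon\le\alpha$, where $\alpha>0$ is a small constant.*

Running a weak learner from Theorem 1 on an empirical distribution gives an $(O(d/\gamma^2),\gamma/2)$-weak learner. The last row therefore recovers the upper bound on rounds in Theorem 1.

**What we do not prove.** The second row has a logarithmic gap. The lower bound is for black-box boosters. The large speedup requires $s\ll 1/\gamma^2$, which excludes weak learners that draw enough examples to estimate their own advantage. For those, the last row confirms the negative message of earlier work.

### 1.2 Related Works

**Parallel boosting.** Long and Servedio [LS13] proved an $\Omega(1/\gamma^2)$ round lower bound for boosters that form their distributions by filtering. The closest works to ours are [LWY24] and [dCHL24].

We take two ideas from [LWY24]: training on many subsamples of one distribution to serve nearby distributions, and reducing the lower bound to a coin problem. Da Cunha et al. observed that a large movement of the distribution can be turned into progress. We expect that their analysis could be adapted to give Theorem 3 for $\gamma\ge1/s$, up to logarithmic factors. Its aggregation would remain sequential, so it would not give Theorem 2.

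Prairie and Tan [PT26] avoid Freund's bound by a different route, for concept classes closed under XOR. We assume nothing about the class.

**The sample size of weak learners.** Goldman, Kearns and Schapire [GKS95] showed that weakly learning a class of VC dimension $d$ with deterministic hypotheses needs $\Omega(\sqrt d)$ examples. Our Lemma 1 is close in spirit to their bound. Blanc, Hayderi, Koch and Tan [BHKT24] also use $s$ as the main parameter, in a study of the sample complexity of boosting.

**Bagging and stacking.** Combining trained models by regression is known as stacking [Wol92, Bre96]. Our analysis gives a worst-case guarantee for stacking applied to bagged weak learners.

### 1.3 Our Techniques

**Bagging covers a ball of distributions.** Suppose $D'$ is within $\chi^2$-divergence $1/s$ of $D$. Then $s$ examples from $D$ resemble $s$ examples from $D'$, so a hypothesis trained on $D$ is good for $D'$ with constant probability. This takes one application of Cauchy–Schwarz. In the language of privacy, it replaces the advanced composition used in [LWY24] by composition of Rényi divergence [Mir17].

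**Least squares leaves the ball in one step.** Regress the labels on the bagged hypotheses. The residual, multiplied by the label, is a weighting of the training set under which every hypothesis in the regression has zero advantage. If regression explained much less than a $1/s$ fraction of the squared loss, this weighting would lie in the ball. A further bagged hypothesis would then improve the fit. So one regression makes the progress of $T$ AdaBoost steps, and it can be computed by parallel linear algebra.

The obstacle is that these weights can be negative, and a weak learner promises nothing about signed weights. Inside the ball, however, the negative weights have total mass $O(1/s)$. We prove that every weak learner has advantage $\Omega(1/s)$ with constant probability, whatever its stated $\gamma$. This is just enough to absorb them.

**A coin game with binary search.** The weak learner of [LWY24] holds a list of noisy copies of the target and returns the first one that works. Running this scan on a sample requires a union bound over the list, which costs a factor $\ln p$ when $t$ is small.

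We use binary search instead. Copies near the root of the search tree are few, so we can give them a larger bias without revealing much, and they can then be tested on few examples. Memorizing the input handles concentrated distributions.

## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is finite and $c:\mathcal X\to\{\pm1\}$ is the target concept. For a distribution $D$ and a hypothesis $h:\mathcal X\to\{\pm1\}$, the *loss* and the *edge* are

$$\mathcal L_D(h)=\Pr_{x\sim D}[h(x)\ne c(x)],\qquad e_D(h)=\mathbf E_D[ch]=1-2\mathcal L_D(h).$$

We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The notation $\tilde O$ hides factors polylogarithmic in $s$ and $1/\varepsilon$.

### 2.1 PAC Learning and Boosting

**Weak learner.** Let $\mathcal W$ be a randomized map from $s$ labelled examples to hypotheses. Write $\mathcal W(D)$ for its output on $s$ independent examples from $D$, labelled by $c$. We call $\mathcal W$ an *$(s,\gamma)$-weak learner for $c$* if, for every $D$,

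$$\Pr_{h\sim\mathcal W(D)}[\mathcal L_D(h)\le 1/2-\gamma]\ge 2/3 .$$

**Boosting.** A booster knows $s$ and $\gamma$, and receives $m$ labelled examples from an unknown distribution $\mathcal D$. It has *parallel complexity* $(p,t)$ if it works in $p$ rounds, each with at most $t$ simultaneous calls to $\mathcal W$. A call may consist of any $s$ examples, and it returns an entire hypothesis. After the last round the booster outputs an arbitrary classifier $\hat h$.

## 3 Lower Bound for All Numbers of Calls

**Theorem 5.** *There are constants $\alpha,C>0$ for which the following holds. Let $\Gamma\le\alpha$, $t\le e^{\alpha s}$, $p\le\exp(s^{1/6})$ and $m\ge1$. For every booster with $m$ examples and parallel complexity $(p,t)$, there are a domain $\mathcal X$, a concept $c$, and an $(s,\gamma)$-weak learner for $c$ such that, for $\mathcal D$ uniform on $\mathcal X$, with probability more than $1/2$,*

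$$\mathcal L_{\mathcal D}(\hat h)\ge\exp\big(-C(1+p\,\Gamma^2\bar R(t))\big).$$

For $\varepsilon\ge e^{-s}$, the bound claimed in Theorem 4 is $O(s^3)$. The restriction on $p$ is then harmless, and Theorem 4 follows for the parameters in Table 1.

### 3.1 Construction of Hard Instances

Take $\mathcal X$ sufficiently large and draw $c$ uniformly at random. A *$\beta$-copy* of $c$ is a random function that agrees with $c$ at each point independently with probability $(1+\beta)/2$. To *correct* a function on a set means to replace its values there by those of $c$.

We construct one weak learner for each term of $\bar R$. Both know $c$ and ignore the labels they are given. Denote their input points by $x_1,\dots,x_s$.

**The first weak learner.** On each call, $\mathcal W_1$ draws a fresh $8\Gamma$-copy of $c$, corrects it on $\{x_1,\dots,x_s\}$, and returns it.

**The second weak learner.** Let $P=2^V$ be the least power of two with $P\ge16p$, and set

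$$\lambda=\max\{1,\ln(2t),s\gamma^2\},\qquad \beta=20\sqrt{\lambda/s}.$$

Each level $v\in\{0,\dots,V-1\}$ has a bias $\beta_v$ and a set $I_v\subseteq[s]$ of $n_v$ input positions.

* If $\lambda\ge V$, let $\beta_v=\beta$ and $I_v=[s]$.
* If $\lambda<V$, let $\beta_v=(v+1)^2\beta$. Let $I_{V-1},I_{V-2},\dots,I_0$ be consecutive disjoint intervals, in this order, of lengths $n_v=\lceil s/(4(v+1)^2)\rceil$.

For small $\alpha$, the intervals fit because $\sum_vn_v\le0.42s+V\le s$. Also every $\beta_v\le1/2$. In the second case this follows from $\beta_v\le20V^{5/2}/\sqrt s$ and $V=O(s^{1/6})$. In both cases,

$$n_v\beta_v^2\ge32(\lambda+2v+2).\tag{1}$$

The *level* of an index $1\le j<P$ is the largest $v$ such that $2^v$ divides $j$. For each such $j$, draw an independent $\beta_v$-copy $a_j$ of $c$, where $v$ is its level. Put $a_P=c$. These functions are drawn once and used in all calls.

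The *test* of an index $j$ at level $v$ uses the variables

$$Y_i(j)=\begin{cases}1&\text{if }x_i\in\{x_1,\dots,x_{i-1}\},\\ c(x_i)a_j(x_i)&\text{otherwise.}\end{cases}$$

The test *passes* if the average of $Y_i(j)$ over $i\in I_v$ is at least $\beta_v/2$.

The learner $\mathcal W_2$ starts with $\ell=0$. For $v=V-1,\dots,0$, it tests $j=\ell+2^v$ and sets $\ell\gets j$ if the test fails. It returns $a_{\ell+1}$, corrected on $\{x_1,\dots,x_s\}$. As in any binary search, the final index $\ell+1$ either equals $P$ or has passed its test.

**Proof outline.** We need three claims. The first says that the constructions are valid.

**Claim 1.** *$\mathcal W_1$ is an $(s,\gamma)$-weak learner for $c$. So is $\mathcal W_2$, for every choice of $a_1,\dots,a_{P-1}$.*

The second says that a booster moves through the list slowly.

**Claim 2.** *With probability at least $13/15$, no call to $\mathcal W_2$ ends at index $P$.*

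The third says that a few copies do not determine $c$.

**Claim 3.** *Fix $k$ and biases $b_1,\dots,b_n\in[0,1/2]$, and let $\mathcal X$ be sufficiently large. Suppose a procedure sees independent copies of $c$ with these biases and adaptively asks for $k$ values of $c$. With probability at least $0.99$, its output has loss at least $\frac18\exp(-2\sum_jb_j^2)$ under the uniform distribution.*

**Proof of Theorem 5.** Put $k=m+pts$. The interaction with $\mathcal W_1$ can be simulated from $pt$ copies of bias $8\Gamma$ and $k$ values of $c$. By Claim 3, the loss is at least $\exp(-O(1+pt\Gamma^2))$ with probability $0.99$.

Unless some call ends at index $P$, the interaction with $\mathcal W_2$ can be simulated from $a_1,\dots,a_{P-1}$ and $k$ values of $c$. The squared biases of these copies sum to at most

$$\sum_{v<V}\frac{P}{2^{v+1}}(v+1)^4\beta^2=O(p\lambda/s)=O\big(p\,\Gamma^2(1+T\ln 2t)\big).$$

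By Claims 2 and 3, the loss is at least $\exp(-O(1+p\Gamma^2(1+T\ln2t)))$ with probability more than $0.85$.

Use whichever learner gives the larger bound. By averaging, we can fix $c$ and the functions $a_j$. ∎

### 3.2 Proof of Claim 1

**The first weak learner.** Fix $D$, and write $b=8\Gamma$ and $u_x=sD(x)/2$. Condition on the input. The values $c(x)h(x)$ are then independent, and

$$\mathbf E\big[e^{-u_xc(x)h(x)}\big]=e^{-u_x}+\mathbf 1[x\text{ is not in the input}]\,(1-b)\sinh u_x .$$

The input misses a set $A$ with probability $(1-D(A))^s\le\prod_{x\in A}e^{-2u_x}$. Multiply the displayed identity over all $x$, expand the product, and average over the input. Since $e^{-u}\sinh u\le u$, we get

$$\mathbf E\big[e^{-s\,e_D(h)/2}\big]\le\prod_x\big(e^{-u_x}+(1-b)e^{-2u_x}\sinh u_x\big)\le\prod_xe^{-u_x}\big(1+(1-b)u_x\big)\le e^{-sb/2}.$$

Markov's inequality and $sb\ge8$ give $\Pr[e_D(h)\le b/2]\le e^{-sb/4}<1/3$. Finally, $b/2\ge2\gamma$.

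**The second weak learner.** Fix $D$ and the functions $a_j$. Let $h_{j,i}$ be $a_j$ corrected on $\{x_1,\dots,x_{i-1}\}$. Further corrections can only increase the edge, so

$$\mathbf E[Y_i(j)\mid x_1,\dots,x_{i-1}]=e_D(h_{j,i})\le e_D(h_{j,s+1}).$$

Call an index $j$ at level $v$ *misleading* if the average of $Y_i(j)-e_D(h_{j,i})$ over $I_v$ is at least $\beta_v/4$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-n_v\beta_v^2/32)$, even conditioned on the input before $I_v$.

* If $\lambda\ge V$, take a union bound over all indices. Some index is misleading with probability at most $2^Ve^{-12\lambda}<1/3$.
* If $\lambda<V$, the index tested at level $v$ is determined by the input before $I_v$. By (1), some tested index is misleading with probability at most $\sum_ve^{-\lambda-2v-2}<1/3$.

If no tested index is misleading, the output either equals $c$ or has edge at least $\beta/4\ge2\gamma$. ∎

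### 3.3 Proof of Claim 2

Fix $c$, the training set, and the booster's randomness. Let $F_r$ be the largest index that has failed a test during the first $r$ rounds, or $0$ if there is none.

Define the *state* after round $r$ to consist of all test outcomes so far, together with the functions $a_j$ for $j\le F_r+1$. Every answer so far has index at most $F_r+1$. Hence the state determines all calls made so far and all calls of round $r+1$.

Call an index $j$ *hidden* if $F_r+1<j<P$. A choice of the hidden functions produces the given state exactly when each of them passes a list of tests specified by that state. Passing a test is an increasing event in the independent signs $c(x)a_j(x)$. By Harris's inequality [Har60], increasing events are positively correlated under a product measure. So conditioning on the state cannot raise the probability that a hidden index fails a new test.

Without conditioning, and for any fixed input, the variables $Y_i(j)$ are independent and have mean at least $\beta_v$. By Hoeffding's inequality and (1), a hidden index at level $v$ fails with probability at most

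$$\exp(-n_v\beta_v^2/8)\le e^{-4\lambda-8(v+1)}.\tag{2}$$

Consider one call of round $r+1$. The path that its search follows if all hidden indices pass is determined by the state. The search first leaves this path at level $v$ with probability at most (2). Just before it leaves we have $\ell\le F_r+1$, and from then on $\ell$ grows by less than $2^{v+1}$. If it never leaves, it ends with $\ell\le F_r+1$. Thus the final value of $\ell$ satisfies

$$\mathbf E\big[(\ell-F_r-1)_+\mid\text{state}\big]\le\sum_{v\ge0}2^{v+1}e^{-4\lambda-8(v+1)}\le\frac1t.$$

This final value is the largest index that failed in the call. Summing over the $t$ calls gives $\mathbf E[F_{r+1}]\le\mathbf E[F_r]+2$, so $\mathbf E[F_p]\le2p$.

A call ends at index $P$ only if $F_p=P-1$. This has probability at most $2p/(P-1)\le2/15$. ∎

### 3.4 Proof of Claim 3

Given the copies, the labels $c(x)$ are independent. Let $q(x)$ be the smaller of the two posterior probabilities for $c(x)$. Let $\mu_+$ and $\mu_-$ be the laws of the $n$ observed values at $x$ under the two labels. By Cauchy–Schwarz,

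$$\mathbf E[q(x)]=\frac12\sum_z\min\{\mu_+(z),\mu_-(z)\}\ge\frac14\Big(\sum_z\sqrt{\mu_+(z)\mu_-(z)}\Big)^2=\frac14\prod_j(1-b_j^2)\ge\eta,$$

where $\eta=\frac14\exp(-2\sum_jb_j^2)$. The variables $q(x)$ are i.i.d., so for large $\mathcal X$ their average is at least $3\eta/4$ with probability $0.995$.

Fix such copies and the procedure's randomness. There are at most $2^k$ possible outputs, one for each sequence of answers. By Hoeffding's inequality, each has loss below $\eta/2$ with probability at most $\exp(-\eta^2|\mathcal X|/8)$. A union bound completes the proof. ∎

## 4 Parallel Boosting by Bagging and Regression

Section 4.1 presents the algorithm and reduces its analysis to two lemmas. These are proved in Sections 4.2 and 4.3.

### 4.1 The Algorithm

**Theorem 6.** *Let $0<\varepsilon\le1/2$. Each of the following boosters achieves $\mathcal L_{\mathcal D}(\hat h)\le\varepsilon$ with probability at least $0.9$, for every $\mathcal D$, every $c$, and every $(s,\gamma)$-weak learner for $c$.*

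*(a) For every $1\le t\le e^s$, there is a booster with $t$ calls per round, $O\big(\ln(1/\varepsilon)/(\Gamma^2R(t))\big)$ rounds, and $\tilde O(s/(\Gamma^2\varepsilon))$ examples.*

*(b) There is a booster with $\lceil T\rceil$ calls per round, $O(\min\{s,\gamma^{-2}\}\ln(1/\varepsilon))$ rounds, $O(\Gamma^{-2}\ln(1/\varepsilon))$ calls in total, and $\tilde O(s/(\Gamma^2\varepsilon))$ examples. Each round consists of one layer of calls, one layer of hypothesis evaluations, and randomized Boolean circuits of size $\mathrm{poly}(s/\varepsilon)$ and depth $\mathrm{polylog}(s/\varepsilon)$.*

The first lemma explains why $\Gamma$ replaces $\gamma$.

**Lemma 1.** *Let $\theta=\max\{2\gamma,1/(2000s)\}$. Every $(s,\gamma)$-weak learner satisfies, for every $D$,*

$$\Pr_{h\sim\mathcal W(D)}[e_D(h)\ge\theta]\ge1/10 .$$

Note that $\theta=\Theta(\Gamma)$ and $\theta\le1$.

**Algorithm description.** Each round trains $t$ hypotheses on independent subsamples of the current distribution $D$. It then fits a linear combination $f$ of them, aiming to reduce

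$$Q_D(f)=\mathbf E_D\big[(1-cf)_+^2\big].$$

Set

$$u=1+ts\theta^2,\qquad K=\Big\lceil\frac{\ln u}{4s\theta^2}\Big\rceil,\qquad B=\lfloor t/K\rfloor .$$

Since $\ln u\le ts\theta^2$, we have $K\le t$. Arrange the hypotheses into $K$ batches of size $B$, with any remainder left over. We use two fitting rules.

* **Greedy**, for part (a). Start with $f=0$. For each batch, let $w=(1-cf)_+$, and choose $h$ in the batch maximizing $a=\mathbf E_D[wch]$. Replace $f$ by the real multiple of $f+ah$ that minimizes $Q_D$. For this rule put $\Delta=K\theta^2/2$.
* **Least squares**, for part (b). Let $f$ minimize $\mathbf E_D[(c-f)^2]$ over the span of all $t$ hypotheses. For this rule put $\Delta=\min\{K\theta^2,\theta\}/2$.

Finally, let

$$\delta=\frac1{\lceil8000/\Delta\rceil},\qquad p=\Big\lceil\frac{8000}{\Delta}\ln\frac{400}\varepsilon\Big\rceil,\qquad\psi(z)=\frac{3+(1-z)^2}4 .$$

> **Algorithm 1: Boosting by bagging and regression**
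>
> 1. Let $D_1$ be the empirical distribution of the $m$ training examples.
> 2. For $r=1,\dots,p$:
>    1. *Bagging.* In parallel, draw $t$ independent hypotheses from $\mathcal W(D_r)$.
>    2. *Fitting.* Combine them into $f_r$ by the chosen rule, with $D=D_r$.
>    3. *Rounding.* Let $g_r$ be $f_r$ clipped to $[-1,1]$ and rounded to the nearest multiple of $\delta$.
>    4. *Reweighting.* Set $D_{r+1}(x)=D_r(x)\,\psi(c(x)g_r(x))/Z_r$, where $Z_r=\mathbf E_{D_r}[\psi(cg_r)]$.
> 3. Return $\hat h=\mathrm{sign}(g_1+\dots+g_p)$.

**Analysis.** The main step is to show that one round does the work of many sequential steps.

**Lemma 2** (Key lemma). *Let $t\le e^s$. For every $D$ and either fitting rule, $\mathbf E[Q_D(f)]\le1-\Delta/1000$.*

Generalization follows from a compression argument, given in Appendix A.

**Lemma 3.** *Let $M=pK$ for the greedy rule and $M=pt$ for least squares. There is an $m=\tilde O(sM/\varepsilon)$ such that, with probability at least $0.99$, if $\hat h$ has training error at most $\varepsilon/4$, then $\mathcal L_{\mathcal D}(\hat h)\le\varepsilon$.*

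**Proof of Theorem 6.** If $z$ is $cf_r$ clipped to $[-1,1]$, then $(1-z)^2\le(1-cf_r)_+^2$. Also $\psi$ is $1$-Lipschitz on $[-1,1]$. Therefore

$$Z_r\le\frac{3+Q_{D_r}(f_r)}4+\delta .$$

By Lemma 2, the expectation of $Z_r$ given the earlier rounds is at most $1-\Delta/8000$. Hence $\mathbf E[\prod_rZ_r]\le\varepsilon/400$.

On $[-1,1]$ we have $\psi(z)=1-z/2+z^2/4\ge e^{-z/2}$. So $\prod_r\psi(c(x)g_r(x))\ge1$ at every point where $\hat h$ errs. The training error is thus at most

$$\mathbf E_{D_1}\Big[\prod_r\psi(cg_r)\Big]=\prod_rZ_r .$$

By Markov's inequality it is at most $\varepsilon/4$ with probability $0.99$. Lemma 3 then gives the claimed accuracy.

*Resources in part (a).* Since $\theta=\Theta(\Gamma)$,

$$K\theta^2\ge\max\Big\{\theta^2,\frac{\ln(1+ts\theta^2)}{4s}\Big\}=\Omega(\Gamma^2R(t)).$$

This gives the number of rounds. We show $K\theta^2\le1$ in Section 4.3. It follows that $M=pK=O(\Gamma^{-2}\ln(1/\varepsilon))$, which gives the number of examples.

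*Resources in part (b).* For $t=\lceil T\rceil$ we have $\Gamma^2R(t)\ge\Gamma^2+(\ln2)/s$. We also have $\Gamma\ge\max\{\gamma^2,1/s\}$. Therefore $\Delta=\Omega(\max\{\gamma^2,1/s\})$, which gives the number of rounds.

If $T\ge1$, the number of calls is $O(sT\ln(1/\varepsilon))$. If $T<1$, then $t=1$ and $\Gamma=\gamma$. In both cases $M=pt=O(\Gamma^{-2}\ln(1/\varepsilon))$.

It remains to bound the depth of a round. Because of the rounding step, all weights are rationals with $\mathrm{poly}(s/\varepsilon)$ bits. Sampling from $D_r$ uses prefix sums and comparisons, and polynomially many random bits keep the total sampling error below $0.01$.

The function $f_r$ is obtained from the normal equations, a consistent $t\times t$ rational linear system. Such systems, singular or not, can be solved in polynomial size and polylogarithmic depth [BGH82, Mul87]. Rounding and reweighting are coordinatewise operations followed by one sum. ∎

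### 4.2 Proof of Lemma 1

If $\theta=2\gamma$, the lemma is immediate. Suppose $\theta=1/(2000s)$, fix $D$, and let $\pi=\Pr_{h\sim\mathcal W(D)}[e_D(h)\ge\theta]$.

Put $n=10^4s^2$ and draw $x_1,\dots,x_{n+s}$ independently from $D$. Let $U$ be their empirical distribution. Run $\mathcal W$ on $U$ by choosing $s$ independent uniform indices. The weak learning guarantee applies to every $U$, so

$$\Pr\Big[\sum_{i=1}^{n+s}c(x_i)h(x_i)\ge0\Big]\ge\frac23 .\tag{3}$$

The chosen indices are distinct except with probability at most $s^2/n=10^{-4}$. Condition on their being distinct. Then $h$ has law $\mathcal W(D)$, and the other $n$ points are independent of $h$. Let $S$ be the sum of $c(x_i)h(x_i)$ over those $n$ points. The event in (3) requires $S\ge-s$.

Given $h$, the variable $S$ is a sum of $n$ independent signs with mean $e_D(h)$. If this mean is zero, each value of $S$ has probability at most $1/\sqrt n$, so

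$$\Pr[S\ge-s]\le\frac12+\frac{s+1}{\sqrt n}\le0.52 .$$

By Pinsker's inequality, raising the mean to $\theta$ changes this probability by at most $\theta\sqrt{n/2}<0.04$. The probability is increasing in the mean. Hence $\Pr[S\ge-s\mid h]\le0.56$ whenever $e_D(h)<\theta$.

Now (3) gives $2/3\le10^{-4}+\pi+0.56$, so $\pi>1/10$. ∎

### 4.3 Proof of Lemma 2

We first show that a hypothesis trained on $D$ often correlates with a given residual $w$. The residual may take negative values.

**Lemma 4.** *Let $w$ be a real function with $\mathbf E_D[w]=\mathbf E_D[w^2]=q>0$. With probability at least $q^s/100$ over $h\sim\mathcal W(D)$,*

$$\mathbf E_D[wch]\ge\theta q-\mathbf E_D[w_-].$$

*Proof.* Define the distribution $D'=w_+D/\mathbf E_D[w_+]$. Since $\mathbf E_D[w_+]\ge q$ and $\mathbf E_D[w_+^2]\le q$,

$$\mathbf E_D\big[(D'/D)^2\big]\le1/q .$$

Let $\mathcal E$ be the event $e_{D'}(h)\ge\theta$, and let $L=\prod_{i=1}^sD'(x_i)/D(x_i)$ be the likelihood ratio of the input. Lemma 1 and Cauchy–Schwarz give

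$$\frac1{100}\le\Pr_{\mathcal W(D')}[\mathcal E]^2=\big(\mathbf E_{\mathcal W(D)}[L\,\mathbf 1_{\mathcal E}]\big)^2\le q^{-s}\Pr_{\mathcal W(D)}[\mathcal E].$$

On $\mathcal E$ we have $\mathbf E_D[wch]\ge\theta\,\mathbf E_D[w_+]-\mathbf E_D[w_-]\ge\theta q-\mathbf E_D[w_-]$. ∎

**Residuals of the two rules.** For $k=0,\dots,K$ we define a residual $w_k$ that depends only on the first $k$ batches. Put $q_k=\mathbf E_D[w_k^2]$.

For the greedy rule, let $f^{(k)}$ be the fit after $k$ batches and let $w_k=(1-cf^{(k)})_+$. The fit is optimally scaled, so differentiating in the scale gives $\mathbf E_D[w_kcf^{(k)}]=0$.

For least squares, let $f^{(k)}$ be the least-squares fit over the first $k$ batches and let $w_k=1-cf^{(k)}$. These intermediate fits appear only in the analysis. Orthogonality gives $\mathbf E_D[w_kcf^{(k)}]=0$ again.

In both cases $w_k^2=w_k(1-cf^{(k)})$, and hence

$$\mathbf E_D[w_k]=\mathbf E_D[w_k^2]=q_k .$$

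Moreover $q_0=1$, and the output satisfies $Q_D(f)\le q_K$. The inequality $z_-\le(1-z)^2/4$ holds for all real $z$, so

$$\mathbf E_D[(w_k)_-]\le\frac{\mathbf E_D[(1-w_k)^2]}4=\frac{1-q_k}4 .\tag{4}$$

Let $h$ maximize $a=\mathbf E_D[w_kch]$ over batch $k+1$. Under either rule, $f^{(k+1)}$ does at least as well as $f^{(k)}+ah$. Therefore

$$q_{k+1}\le\mathbf E_D[(w_k-ach)^2]=q_k-a^2 .\tag{5}$$

**The batches are large enough.** We claim that $K\theta^2\le1$, so that $\Delta\le1/2$, and that

$$Bq_k^s\ge1\quad\text{whenever }k<K\text{ and }q_k\ge1-\Delta.\tag{6}$$

If $K=1$, both statements follow from $\theta\le1$ and $q_0=1$.

Suppose $K\ge2$. Then $K\theta^2\le(\ln u)/(2s)\le1$, because $u\le1+se^s\le e^{2s}$. Consequently,

$$q_k^s\ge(1-\Delta)^s\ge e^{-2s\Delta}\ge e^{-sK\theta^2}\ge u^{-1/2}.$$

On the other hand,

$$B\ge\frac t{2K}\ge\frac{ts\theta^2}{\ln u}=\frac{u-1}{\ln u}\ge\sqrt u .$$

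This proves (6).

**Accumulating progress.** Condition on the first $k<K$ batches, and suppose $q_k\ge1-\Delta$. We check that the bound in Lemma 4 is at least $\theta/4$. Its first term is at least $\theta/2$. Its second term vanishes for the greedy rule, and by (4) it is at most $\Delta/4\le\theta/8$ for least squares.

The hypotheses of batch $k+1$ are independent of $w_k$ and of each other. By Lemma 4 and (6), one of them satisfies $\mathbf E_D[w_kch]\ge\theta/4$ with probability at least $1-e^{-1/100}\ge1/101$. By (5), the expected value of $q_k-q_{k+1}$ is then at least $\theta^2/1616$.

Let $\pi=\Pr[q_K<1-\Delta]$. The sequence $q_k$ is nonincreasing, so the previous bound applies at each step with probability at least $1-\pi$. Hence

$$\mathbf E[1-q_K]\ge(1-\pi)\frac{K\theta^2}{1616}\ge(1-\pi)\frac{\Delta}{808}.$$

We also have $\mathbf E[1-q_K]\ge\pi\Delta$. Together these give $\mathbf E[1-q_K]\ge\Delta/809$, which proves Lemma 2. ∎

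## Appendix A. Generalization of Algorithm 1

We prove Lemma 3. As in [Fre95], we describe each weak hypothesis by the examples on which it was trained.

We use the following consequence of Vapnik's relative deviation bound [AS93]. Suppose a class realizes at most $\Pi$ labelings of any $2n$ points. Then the probability that some member has true error above $\varepsilon$, but error at most $\varepsilon/2$ on $n$ independent examples, is at most $4\Pi e^{-\varepsilon n/16}$.

Fix the internal randomness of all $pt$ calls. It is independent of the training set. Each of the $M$ hypotheses used in $\hat h$ is then specified by the index of its call and the indices of its $s$ examples. There are at most $(pt\,m^s)^M$ joint specifications.

Fix one specification and condition on the examples it names. If $m\ge2sM$, there remain $n\ge m/2$ independent examples. Training error at most $\varepsilon/4$ implies error at most $\varepsilon/2$ on these.

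The classifier now depends only on the $M$ real coefficients of $f_1,\dots,f_p$. Each value $g_r(x)$ is determined by comparing $f_r(x)$ with $2/\delta$ thresholds. On $2n$ points, the classifier is therefore determined by the signs of at most $4mp/\delta$ affine functions of the coefficients. Any $N$ affine functions on $\mathbb R^M$ have at most $\sum_{i\le M}2^i\binom Ni\le(2N+1)^M$ sign patterns in $\{-,0,+\}^N$. Hence $\Pi\le(8mp/\delta+1)^M$.

By a union bound over the specifications, the probability of failure is at most

$$4\,\big(pt\,m^s(8mp/\delta+1)\big)^M e^{-\varepsilon m/32}.$$

We have $\ln t\le s$, and both $p$ and $1/\delta$ are $O(s^2\ln(1/\varepsilon))$. So this probability is at most $0.01$ for some $m=\tilde O(sM/\varepsilon)$. ∎
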